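# On the cost of an unknown variance function in estimating the central mean subspace when the noise nearly vanishes

Claude

*Autonomous unpublished manuscript*

**Summary.** Efficient estimation of the central mean subspace weights each observation by its inverse error variance. We determine the cost of not knowing these weights when the error standard deviation is of the order of $\sigma_0$ plus the distance to an unknown curved hypersurface. The hypersurface is the graph of a function of $k$ coordinates with smoothness $a\ge1$, and the link has $d$ indices and smoothness $s>1$. We assume bounded conditional kurtosis, bounded covariates with a sufficiently smooth density, and a non-degeneracy condition. The squared minimax rate is then $(\sigma_0+n^{-1/(1+r)})/n$ with $r=\max(d/s,k/a)$, uniformly in $0\le\sigma_0\le1/2$, whereas the semiparametric efficiency bound has order $\sigma_0/n$. If the hypersurface is known, $r=d/s$. An unknown variance function can therefore cost a power of $n$. The cost is at most logarithmic if the errors are normal, $\sigma_0=0$, $d\le2$ and the standard deviation is a Lipschitz multiple of the vertical distance to the hypersurface.

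*Keywords:* Curse of dimensionality; Dimension reduction; Heteroscedasticity; Minimax lower bound; Semiparametric efficiency

## 1. Introduction

The central mean subspace (Cook and Li, 2002) describes a regression in which the mean of a response $Y$ depends on $p$ covariates $\mathbf x$ through only $d$ linear combinations $\beta^{\mathrm T}\mathbf x$. The model leaves the conditional variance $\sigma^2(\mathbf x)$ unrestricted. Ma and Zhu (2014) derived its efficient score, which involves the weight $w(\mathbf x)=\sigma^{-2}(\mathbf x)$, and constructed estimators from fixed, parametric and semiparametric working models for $w$. They reached two conclusions about this weight. Estimating it within a correct working model costs nothing to first order. Guaranteeing efficiency without such a model requires $p$-dimensional smoothing, which they regarded as impractical.

The first conclusion agrees with classical results for linear regression (Carroll, 1982; Robinson, 1987). The second is not a lower bound, because an estimator of $\beta$ need not estimate $w$ at all. The question matters most when the variance is small on part of the covariate space, since weighting then has the most to offer.

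Two lines of work concern this situation. The closest result is that of Baby *et al.* (2023), who improved on Chaudhuri *et al.* (2017). For a linear mean, normal covariates and $\sigma(\mathbf x)=|\gamma^{\mathrm T}\mathbf x|$, they found the optimal squared error $1/n+p^2/n^2$ up to logarithms. Their lower bound holds with $\gamma$ known, so not knowing the variance function costs at most logarithms there. The second line treats symmetric errors with arbitrary unknown variances, for a common mean (Chierichetti *et al.*, 2014; Pensia *et al.*, 2022; Compton and Valiant, 2024) or a linear mean (Compton and Schramm, 2026). Polynomial losses occur in that setting, but there is no smooth variance function to learn and no unknown link.

We study a standard deviation that falls linearly to a floor $\sigma_0$ along an unknown smooth hypersurface. Under the smoothness, kurtosis and non-degeneracy conditions of Section 2, we find the minimax rate with no logarithmic gap. The main lower bound turns the curse of dimensionality in $w$ into a statement about all estimators. If the hypersurface is an otherwise unrestricted graph with smoothness $a$, coming uniformly within a constant factor of the efficiency bound requires $n\gtrsim\sigma_0^{-1-(p-1)/a}$, even with the link and the covariate density known. The obstruction depends on the error distribution. For normal errors, under the further restrictions in the summary, the known-variance rate is attainable up to logarithms without estimating $w$.

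Section 2 formulates the problem. Section 3 gives the bounds and the estimators, Section 4 an example and Section 5 a discussion. The conditions and proofs are in Appendix A.

## 2. Formulation and efficiency bound

We observe $n$ independent copies of $(\mathbf x,Y)$, where
$$Y=m(\beta^{\mathrm T}\mathbf x)+\varepsilon,\qquad E(\varepsilon\mid\mathbf x)=0,\qquad E(\varepsilon^2\mid \mathbf x)=\sigma^2(\mathbf x).$$
The dimensions are fixed, with $p\ge d+2$. As in Ma and Zhu (2014), $\beta=(\mathbf I_d,\mathbf B^{\mathrm T})^{\mathrm T}$, and the $(p-d)\times d$ matrix $\mathbf B$ is the parameter. We do not standardize $\mathbf x$. The Euclidean and Frobenius norms are written $|\cdot|$.

Split $\mathbf x=(\mathbf x_1,\mathbf x_2)$ with $\mathbf x_1\in\mathbb R^d$, and split $\mathbf x_2=(\mathbf v,X_p)$. Put
$$\mathbf u=\beta^{\mathrm T}\mathbf x,\qquad \mathbf z=(\mathbf u,\mathbf v),\qquad Q=[-1,1]^{p-1}.$$
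The map $\mathbf x\mapsto(\mathbf z,X_p)$ has unit Jacobian. Let $\xi$ consist of the last $k$ coordinates of $\mathbf z$, where $1\le k\le p-1$. Our central assumption is that, for an unknown function $g$,
$$L^{-1}\{\sigma_0+|X_p-g(\xi)|\}\le\sigma(\mathbf x)\le L\{\sigma_0+|X_p-g(\xi)|\}.\tag{1}$$
A small $k$ plays the role of a semiparametric working model, and $k=p-1$ allows the surface to depend on all the coordinates. The local behaviour (1) arises whenever a smooth noise multiplier crosses zero with non-zero gradient and independent noise of size $\sigma_0$ is added.

To measure the information on the surface, let $\chi(\mathbf z)=(\mathbf v,g(\xi))$, and let $\bar\chi(\mathbf u)$ be its average over $\mathbf v\in[-1,1]^{p-d-1}$. Define
$$\alpha(\mathbf z)=\mathrm{vec}[\{\chi(\mathbf z)-\bar\chi(\mathbf u)\}\nabla m(\mathbf u)^{\mathrm T}],\qquad \mathbf J(m,g)=2^{1-p}\int_Q\alpha\alpha^{\mathrm T}\,d\mathbf z.\tag{2}$$
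We require $\mathbf J(m,g)$ to be non-singular. This excludes surfaces that are flat in $\mathbf v$, and it ensures that $\beta$ spans the central mean subspace.

Let $\mathcal P(\sigma_0)$ be the class defined by conditions 1–4 in Appendix A.2. Besides (1) and non-singularity, these impose bounded conditional kurtosis and Hölder smoothness $s>1$ for $m$ and $a\ge1$ for $g$. The covariates are bounded. On a fixed region their density $f$ is bounded below and has smoothness $\nu\ge1$, with $\nu>pd/(2s)$.

For $\sigma_0>0$, the efficient score of Ma and Zhu (2014) is
$$\mathbf S_{\rm eff}=\mathrm{vec}\left(\varepsilon\,w(\mathbf x)\left[\mathbf x_2-\frac{E\{\mathbf x_2w(\mathbf x)\mid\mathbf u\}}{E\{w(\mathbf x)\mid\mathbf u\}}\right]\nabla m(\mathbf u)^{\mathrm T}\right).$$
Appendix A.1 shows that every eigenvalue of $\mathcal I=E(\mathbf S_{\rm eff}\mathbf S_{\rm eff}^{\mathrm T})$ has order $1/\sigma_0$, uniformly over the class. The efficiency bound $\mathcal I^{-1}/n$ thus has order $\sigma_0/n$. We compare it with
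$$\rho_n^2(r)=\frac{\sigma_0+n^{-1/(1+r)}}{n}.$$

## 3. Minimax estimation of the central mean subspace

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $p,d,k,s,a,\nu$ and $L$. In particular, they do not depend on $\sigma_0$.

### 3.1. Lower bounds

The unknown variance function and the unknown link each impose a limit.

**Theorem 1.** Let $\mathcal P(\sigma_0)$ be defined by conditions 1–4, with $L$ sufficiently large. There is $c>0$ such that, for all large $n$ and all $\sigma_0\in[0,1/2]$,
$$\inf_{\hat{\mathbf B}}\sup_{P\in\mathcal P(\sigma_0)}P\{|\hat{\mathbf B}-\mathbf B|\ge c\rho_n(r)\}\ge1/4$$
in each of the following cases.

(a) $r=k/a$. This holds even if $m$ and $f$ are known. For $\sigma_0=0$ it holds with $\varepsilon=|X_p-g(\xi)|\eta$, where $\eta$ is independent of $\mathbf x$ and has a suitable known, smooth, symmetric density.

(b) $r=d/s$. This holds even if $f$ and $\sigma(\cdot)$ are known and the errors are conditionally normal.

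*Remark 1.* For fixed $\sigma_0>0$, $\rho_n^2(r)$ eventually has order $\sigma_0/n$, so theorem 1 is consistent with the pointwise results of Ma and Zhu (2014). It limits their uniform validity. In the construction for part (a), the variance is exactly a function of $k+1$ specified covariates, so a semiparametric working model is correct. Nevertheless, the worst-case squared error of every estimator exceeds the efficiency bound by a factor of order at least $\{\sigma_0n^{a/(a+k)}\}^{-1}$.

### 3.2. Attaining the bounds

The larger of the two bounds is the minimax rate.

**Theorem 2.** Assume conditions 1–4, with $\sigma_0$ and the constants of the class known, and let $r=\max(d/s,k/a)$. The estimator in steps 1–4 of Section 3.4 satisfies
$$\sup_{P\in\mathcal P(\sigma_0)}P\{|\hat{\mathbf B}-\mathbf B|>M\rho_n(r)\}\le C/M^2+o(1),$$
where $o(1)$ is uniform in $M>0$ and $\sigma_0\in[0,1/2]$. If $g$ is known, the same holds with $r=d/s$, and the kurtosis bound is unnecessary.

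Thus the order of the efficiency bound is uniformly attainable exactly when $n\gtrsim\sigma_0^{-(1+r)}$. When $\sigma_0=0$, the minimax rate is
$$\max\{n^{-(2s+d)/(2s+2d)},\ n^{-(2a+k)/(2a+2k)}\}.\tag{3}$$

*Remark 2.* When $g$ is unknown, the kurtosis bound cannot simply be dropped. Without it, no estimator is uniformly faster than $n^{-1/2}$ at $\sigma_0=0$, even if there are only two candidate surfaces. See the end of Appendix A.3.

### 3.3. Normal errors

The matrix $\mathcal I$ depends on the error distribution only through its variance. The attainable rate depends on more.

**Theorem 3.** Assume conditions 1–4 with $\sigma_0=0$, and let $\varepsilon$ be conditionally normal given $\mathbf x$. The following bounds hold with probability tending to 1, uniformly over the distributions concerned.

(a) The estimator in step 5 of Section 3.4 has error at most $n^{-s/(s+d)}\log n$.

(b) Suppose also that $d\le2$ and $\sigma(\mathbf x)=\varsigma(\mathbf x)|X_p-g(\xi)|$, where $\varsigma$ is $L$-Lipschitz with values in $[1/L,L]$. The estimator in step 6 has error at most $n^{-(2s+d)/(2s+2d)}\log^3n$.

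*Remark 3.* Neither bound involves $k$ or $a$, and neither estimator estimates the variance function. By the construction for theorem 1(b), the rate in part (b) is optimal up to the logarithm even if $w$ is known. The construction for theorem 1(a) also has $\varsigma=1$. Hence, for $d\le2$ and $k/a>d/s$, replacing one known, smooth, symmetric law of $\eta$ by another changes the minimax exponent.

### 3.4. Construction of the estimators

We alternate between locating the surface and estimating the mean near it, using new observations each time. Baby *et al.* (2023) used such an alternation in their parametric model. Step 3 uses a score of the Ma–Zhu form with a weight supported on a thin layer.

*Step 1.* Use half of the sample to compute a least squares fit $(\tilde{\mathbf B},\tilde m)$ and a kernel density estimate $\hat f\ge1/L$, as in lemma 1. That lemma also supplies a tolerance $c_n\to0$. Set $\mathbf B'=\tilde{\mathbf B}$ and $m'=0$. Let $\mathcal G_n$ be a finite $1/n$-net, in the supremum norm on $[-1,1]^k$, of the functions $g$ allowed by condition 3.

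For $j=\lceil\tfrac12\log_2n\rceil,\dots,\lfloor\log_2n\rfloor-3$, perform steps 2 and 3, each on $N=2^j$ new observations. Put
$$t=\sigma_0+AN^{-1/(1+r)},$$
where $A\ge1$ is a large constant. Let $\mathbf u',\mathbf z',\xi'$ denote the coordinates computed from the current $\mathbf B'$, and let $R=Y-m'(\mathbf u')$.

*Step 2.* Partition $[-1,1]^k$ into dyadic cubes of side $b\in[t^{1/a},2t^{1/a})$. In each cube, *reject* $\gamma\in\mathcal G_n$ at a dyadic scale $\tau\in[t,1]$ if
$$\#\{i:\mathbf z_i'\in Q,\ \xi_i'\in\text{the cube},\ |X_{ip}-\gamma(\xi_i')|\le\tau,\ |R_i|>K\tau\}>\vartheta Nb^k\tau.$$
The constants $K$ and $\vartheta$ are chosen in lemma 2. Select the candidate whose largest rejected scale is smallest, taking that scale to be 0 if there is no rejection. Join the selections from the cubes into a function $\check g$. Among the members of $\mathcal G_n$ with $\mathbf J(\tilde m,\gamma)\succeq\mathbf I/(2L)$, let $\hat g$ be closest to $\check g$ in $L_2$. If there is no such member, stop and return $\tilde{\mathbf B}$.

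*Step 3.* Let $h$ be the smallest dyadic number with $h^{2s+d}\ge t/N$. Let $\{P_l\}$ be an orthonormal basis, for the uniform law on $[-1,1]^d$, of the piecewise polynomials of degree less than $s$ on dyadic cubes of side $h$. Compute $\hat\alpha$ and $\hat{\mathbf J}$ from (2) with $(\tilde m,\hat g)$, and put
$$H(\mathbf x)=\frac{1\{\mathbf z'\in Q,\ |X_p-\hat g(\xi')|\le t\}}{2^pt\hat f(\mathbf x)}.$$
Form
$$m''=m'+\sum_lP_l\,\frac1N\sum_iH(\mathbf x_i)P_l(\mathbf u_i')R_i,$$
$$\mathrm{vec}\,\mathbf B''=\mathrm{vec}\,\mathbf B'+\hat{\mathbf J}^{-1}\frac1N\sum_iH(\mathbf x_i)\hat\alpha(\mathbf z_i')R_i.$$
Project $\mathbf B''$ onto the ball of radius $c_n$ about $\tilde{\mathbf B}$, and replace $(\mathbf B',m')$ by $(\mathbf B'',m'')$.

*Step 4.* Return the last $\mathbf B'$. If $g$ is known, omit step 2 throughout and use $\hat g=g$.

For normal errors we use a modal regression fit (Yao and Li, 2014), followed by pairwise differencing (Honoré and Powell, 2005). Now put $t=n^{-s/(s+d)}\log n$.

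*Step 5.* After step 1, consider the pairs $(\mathbf B',m')$ that satisfy condition 1 and
$$|\mathbf B'-\tilde{\mathbf B}|+\sup_{[-2,2]^d}|\nabla m'-\nabla\tilde m|\le c_n.$$
Take a smallest subset whose mean functions form a $t/\log\log n$-net in the supremum norm on $\{|\mathbf x|\le L\}$. On a new quarter of the sample, maximize $\sum_i\exp\{-R_i^2/(2t^2)\}$ over this subset. Call the result $(\mathbf B^\dagger,m^\dagger)$.

*Step 6.* Put $\psi(y)=y\exp(-y^2/2)$ and $N=\lfloor n/\log^2n\rfloor$. Partition $[-1,1]^d$ into cubes $\mathcal C$ of side $h\asymp(Nt)^{-1/d}$, with centres $\mathbf u_{\mathcal C}$. Start at $\mathbf B'=\mathbf B^\dagger$, and let $R=Y-m^\dagger(\mathbf u')$. Compute
$$\mathbf U=\frac1{N^2t^2h^d}\sum_{\mathcal C}\sum_{i,j}\psi(R_i/t)\psi'(R_j/t)(\mathbf x_{2i}-\mathbf x_{2j})\nabla\tilde m(\mathbf u_{\mathcal C})^{\mathrm T}.$$
Here $i$ and $j$ range over two separate new blocks of size $N$, restricted to observations with $\mathbf z'\in Q$ and $\mathbf u'\in\mathcal C$. Replace $\mathbf B'$ by the projection of $\mathbf B'+c_0t\mathbf U$ onto the ball of radius $c_n't$ about $\mathbf B^\dagger$. Repeat $\lceil C_0\log n\rceil$ times. The constants $c_0,C_0$ and the sequence $c_n'\to0$ are specified in Appendix A.6.

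## 4. An example

Take one index, 11 covariates, $s=4$ and $a=\nu=2$. Table 1 evaluates the results. The subspace and the link class are the same in every row, and only the information about the variance function changes. With normal errors and a Lipschitz $\varsigma$, the rate at $\sigma_0=0$ is $n^{-9/10}$ up to logarithms in every row.

**Table 1.** Rates and sample sizes given by theorems 1 and 2

| Surface | Minimax rate at $\sigma_0=0$ | Order of $n$ needed to reach the order of the efficiency bound |
|---|---|---|
| Known | $n^{-9/10}$ | $\sigma_0^{-5/4}$ |
| $k=1$ | $n^{-5/6}$ | $\sigma_0^{-3/2}$ |
| $k=2$ | $n^{-3/4}$ | $\sigma_0^{-2}$ |
| $k=4$ | $n^{-2/3}$ | $\sigma_0^{-3}$ |
| $k=10$ | $n^{-7/12}$ | $\sigma_0^{-6}$ |

## 5. Discussion

The quantity $n^{-a/(a+k)}$ is the classical accuracy with which a boundary can be located (Korostelev and Tsybakov, 1993). For $k=1$, the second term of (3) also appears in estimating linear functionals of a boundary (Reiss and Selk, 2017). Here the surface is only a nuisance parameter, and the estimating equations remain unbiased if it is misspecified. It nevertheless determines the rate when $k/a>d/s$ and $\sigma_0$ is small.

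Our results concern rates, and we have not identified sharp constants. The estimators search over large finite sets and use the constants of the class, so they establish attainability without being practical algorithms. We have not shown that $\nu>pd/(2s)$ is necessary. The optimal rate for normal errors with $d>2$ remains open, as does the case in which $\sigma$ vanishes at an order other than 1.

## Appendix A

### A.1. Order of the efficiency bound

Let $\mathbf D$ be a $(p-d)\times d$ matrix with $|\mathbf D|=1$. Then
$$\mathrm{vec}(\mathbf D)^{\mathrm T}\mathcal I\,\mathrm{vec}(\mathbf D)=\min_{\mu}E[w(\mathbf x)\{\mathbf x_2^{\mathrm T}\mathbf D\nabla m(\mathbf u)-\mu(\mathbf u)\}^2].$$
Taking $\mu=0$ bounds this by $CE(w)\lesssim1/\sigma_0$.

For the reverse inequality, restrict the expectation to $\{\mathbf z\in Q,|X_p-g(\xi)|\le\sigma_0\}$. This layer has volume $2^p\sigma_0$, and $wf\gtrsim\sigma_0^{-2}$ on it. Under its uniform law, the mean conditional variance of $\mathbf x_2^{\mathrm T}\mathbf D\nabla m$ given $\mathbf u$ is at least $\mathrm{vec}(\mathbf D)^{\mathrm T}\mathbf J\,\mathrm{vec}(\mathbf D)\ge1/L$.

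### A.2. List of regularity conditions

Let $\mathcal H^s(L)$ contain the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $s>1$, $a\ge1$, $L\ge1$ and $\nu\ge1$ with $\nu>pd/(2s)$.

*Condition 1.* $|\mathbf B|\le L$ and $m\in\mathcal H^s(L)$ on $\mathbb R^d$.

*Condition 2.* The density $f$ is at most $L$ and vanishes outside $\{|\mathbf x|\le L\}$. On $\mathcal X=\{\mathbf x:(\mathbf u,\mathbf x_2)\in[-3,3]^p\}$ it is at least $1/L$ and agrees with a member of $\mathcal H^\nu(L)$.

*Condition 3.* Inequality (1) holds for some $g\in\mathcal H^a(L)$ on $\mathbb R^k$ with $|g|\le1$, and $E(\varepsilon^4\mid\mathbf x)\le L\sigma^4(\mathbf x)$.

*Condition 4.* For this $g$, $\mathbf J(m,g)\succeq\mathbf I/L$.

### A.3. Proof of theorem 1

We first take $\sigma_0=0$. We randomize the surface or the link, and bound the Fisher information of the resulting mixture.

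**The prior.** Let $(k',a')=(k,a)$ in case (a) and $(k',a')=(d,s)$ in case (b). Put $t=n^{-a'/(a'+k')}$ and $b=t^{1/a'}$, so that
$$ntb^{k'}=1,\qquad t\le b.\tag{4}$$
For $\zeta\in\mathbb R^{k'}$, let $\zeta^*$ be $\zeta$ with its last coordinate negated in case (a), and let $\zeta^*=\zeta$ in case (b).

Take a smooth $\varphi\ge0$ that equals 1 on $[-1,1]^{k'}$ and vanishes outside $[-2,2]^{k'}$. For $j\in\mathbb Z^{k'}$ with $|j|_\infty\le6/b$, and multi-indices $\mu$ of degree at most 4, set
$$\varphi_{j\mu}(\zeta)=(\zeta/b-j)^\mu\varphi(\zeta/b-j)+(\zeta^*/b-j)^\mu\varphi(\zeta^*/b-j),\qquad G_\omega=t\sum_{j,\mu}\omega_{j\mu}\varphi_{j\mu}.$$
The $\omega_{j\mu}$ are independent with density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$. Write $\pi$ for their joint density. The supports have bounded overlap, so $G_\omega\in\mathcal H^{a'}(C)$, $|G_\omega|\lesssim t$ and $|\nabla G_\omega|\lesssim t/b$.

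**The models.** Write $V=X_{p-1}$. Let $f_0$ be the product of $p$ densities proportional to $\exp\{-1/(25-y^2)\}$ on $(-5,5)$. Choose smooth compactly supported functions $m_0$ and $g_0$, with $0\le g_0\le3/4$, such that
$$m_0(\mathbf u)=u_1+\tfrac12\sum_{l=2}^du_l^2\ \text{ on }[-6,6]^d,\qquad g_0(V)=V^2/50\ \text{ on }[-5,5].$$
At $\mathbf B=0$, draw $\mathbf x$ from $f_0$, draw $\eta$ independently from a density $f_\eta$, and define the response as follows.

(a) Put $\zeta=\xi$, $\lambda=X_p-g_0(V)-G_\omega(\zeta)$ and $Y=m_0(\mathbf x_1)+\lambda\eta$. Here $f_\eta$ is smooth and even, has variance 1 and is supported in $\{1/2\le|\eta|\le2\}$. Its score has moments of all orders. Two translated and rescaled copies of the density of $\omega_{j\mu}$ give such an $f_\eta$.

(b) Put $\zeta=\mathbf x_1$, $\lambda=X_p-g_0(V)$ and $Y=(m_0+G_\omega)(\mathbf x_1)+\lambda\eta$, with $\eta$ standard normal.

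For the alternative, replace $Y$ by $Y+\theta V$ in case (a), and $X_1$ by $X_1-\theta V$ in case (b). In both cases the first index becomes $X_1+\theta V$, so $|\mathbf B|=\theta$. In case (a) the link remains $m_0$ and the surface is unchanged as a set of points $\mathbf x$. When $k=p-1$, its expression in terms of $\xi$ changes by a bounded linear substitution.

All these models satisfy conditions 1–4 for large $L$, large $n$ and small $\theta$. For condition 4, $\mathbf J(m_0,g_0)$ is the Kronecker product of two positive definite matrices, and the perturbations of $g_0$ and $\nabla m_0$ tend to zero uniformly.

**Reduction to one score.** Let $\bar q$ be the joint density of the sample at $\theta=0$, averaged over $\omega$. Let $T_i$ be the coordinate of observation $i$ that the alternative shifts, and put $S_i=\partial\log\bar q/\partial T_i$. The density $\bar q$ is even in each $V_i$ separately. Hence
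$$E\Big(\sum_iV_iS_i\Big)^2=nE(V_1^2S_1^2).$$
The shifts preserve Lebesgue measure. Integrating along them and applying Minkowski's inequality gives
$$\|\bar q_\theta^{1/2}-\bar q^{1/2}\|_2^2\lesssim n\theta^2E(S_1^2),\tag{5}$$
where $\bar q_\theta$ is the mixture density under the alternative.

This integration is valid because $\bar q$ is continuous and piecewise continuously differentiable along almost every shift line. In case (b) that is immediate. In case (a), $\bar q$ is smooth where all $\varepsilon_i=Y_i-m_0(\mathbf x_{1i})$ are non-zero, and almost every line meets the sets $\{\varepsilon_i=0\}$ one at a time. Since $\lambda_i$ is a non-constant affine function of $\omega$, near such a crossing $\bar q$ has the form
$$\int\frac{f_\eta(\varepsilon_i/\lambda)}{|\lambda|}F(\lambda,\varepsilon_{-i})\,d\lambda=\int\frac{f_\eta(\eta)}{|\eta|}F(\varepsilon_i/\eta,\varepsilon_{-i})\,d\eta$$
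with $F$ continuous. The right-hand side is continuous at $\varepsilon_i=0$.

We shall prove that
$$E(S_1^2)\lesssim1/t.\tag{6}$$
In case (b), $S_1$ includes the score of $f_0$, which has finite variance. Let $S$ be $S_1$ with that term removed, and let $S=S_1$ in case (a).

**Two expressions for the score.** Let $q_i$ be the density of $Y_i$ given $(\mathbf x_i,\omega)$. Let $\ell_i$ be the derivative of $\log q_i$ with respect to the value $G_\omega(\zeta_i)$. In the two cases,
$$\ell_i=\{1+\eta_i(f_\eta'/f_\eta)(\eta_i)\}/\lambda_i\quad\text{and}\quad\ell_i=\eta_i/\lambda_i.$$
Thus $E(\ell_i\mid\mathbf x_i,\omega)=0$ and $|\ell_i|\le2\varrho_i/|\lambda_i|$, where $\varrho_i=1+|(f_\eta'/f_\eta)(\eta_i)|$.

Put $o_i=|\varepsilon_i|/t$ in case (a) and $o_i=|\lambda_i|/t$ in case (b). Each $o_i$ is a function of the data and lies within a factor 2 of $|\lambda_i|/t$. Direct differentiation gives
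$$t|S|\lesssim o_1^{-1}E(\varrho_1\mid\text{data}).\tag{7}$$

When $o_1$ is small we instead integrate by parts in $\omega$, as in proofs of the van Trees inequality (Gill and Levit, 1995). Let $j$ be the lattice point nearest to $\zeta_1/b$. Take any $F_{\mathbf c}=\sum_\mu c_\mu\varphi_{j\mu}$ with $F_{\mathbf c}(\zeta_1)=1$, and write $\partial_{\mathbf c}=\sum_\mu c_\mu\,\partial/\partial\omega_{j\mu}$.

In case (a), differentiating $q_1=f_\eta(\varepsilon_1/\lambda_1)/|\lambda_1|$ shows that
$$\partial q_1/\partial T_1=t^{-1}\partial_{\mathbf c}(\kappa q_1),\qquad\kappa=\lambda_1/\varepsilon_1=1/\eta_1.$$
In case (b),
$$\partial q_1/\partial T_1=t^{-1}\partial_{\mathbf c}(\kappa q_1)-q_1\,\partial_1F_{\mathbf c}(\zeta_1),\qquad\kappa=\partial_1(m_0+G_\omega)(\zeta_1).$$
In both cases $|\kappa|\lesssim1$ wherever $q_1>0$. For almost every data set the integrands are smooth and compactly supported in $\omega$. Therefore
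$$S=-E\Big[\kappa\Big\{t^{-1}\partial_{\mathbf c}\log\pi+\sum_{i\ge2}F_{\mathbf c}(\zeta_i)\ell_i\Big\}\,\Big|\,\text{data}\Big]+O(|\mathbf c|/b).\tag{8}$$
This identity holds at each such data set, so $\mathbf c$ may depend on the data.

**Choice of direction.** Let $\mathcal U$ be the union over $\mu$ of the supports of $\varphi_{j\mu}$. Its volume is $O(b^{k'})$. Among $i\ge2$ with $\zeta_i\in\mathcal U$, let $o_{(1)}\le o_{(2)}$ be the two smallest values of $\min(o_i,1)$, with absent values set to 1. If $o_{(1)}<1$, let $i_*$ attain it and put
$$D=\min\{1,\ |\zeta_1-\zeta_{i_*}|/b,\ |\zeta_1-\zeta_{i_*}^*|/b\}.$$
Otherwise put $D=1$.

One choice is $F_{\mathbf c}=\varphi_{j0}/\varphi_{j0}(\zeta_1)$, for which $|\mathbf c|\le1$. When $o_{(1)}<1$, a second choice removes observation $i_*$ from (8). Put
$$\Pi(\zeta)=\frac{|\zeta-\zeta_{i_*}|^2\,|\zeta-\zeta_{i_*}^*|^2}{|\zeta_1-\zeta_{i_*}|^2\,|\zeta_1-\zeta_{i_*}^*|^2}.$$
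The function $\Pi(\zeta)\varphi(\zeta/b-j)+\Pi(\zeta^*)\varphi(\zeta^*/b-j)$ vanishes at $\zeta_{i_*}$ and is at least 1 at $\zeta_1$. As a polynomial in $\zeta/b-j$, $\Pi$ has coefficients $O(D^{-4})$. Normalizing at $\zeta_1$ gives an $F_{\mathbf c}$ with $|\mathbf c|\lesssim D^{-4}$.

Let $\mathcal N=\{i\ge2:\zeta_i\in\mathcal U,\ |\lambda_i|\le2t\}$, and define
$$M=\min\Big\{\frac1{o_{(1)}},\frac1{D^4o_{(2)}}\Big\},$$
$$W=\varrho_1+\sum_{i\in\mathcal N}\varrho_i+\sum_\mu\Big|\frac{\partial\log\pi}{\partial\omega_{j\mu}}\Big|+t\sum_\mu\Big|\sum_{i\ge2,\,i\notin\mathcal N}\varphi_{j\mu}(\zeta_i)\ell_i\Big|.$$
Combining (7) with (8) for the better of the two choices yields
$$t|S|\lesssim\min(o_1^{-1},M)\,E(W\mid\text{data}).$$
Regarded as functions of $\omega$, the covariates and the $\eta_i$, neither $M$ nor $W$ involves the last covariate of observation 1. Apply Jensen's inequality and integrate over that covariate, using $\int\min(4t^2/\lambda^2,M^2)\,d\lambda=8tM$. This gives
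$$t^2E(S^2)\lesssim E\{\min(o_1^{-2},M^2)W^2\}\lesssim tE(MW^2).\tag{9}$$

**Moment bounds.** Condition on $\omega$ and $\zeta_1$. The pairs $(\zeta_i,\lambda_i)$, $i\ge2$, are independent and have bounded densities. By (4), the size of $\mathcal N$ is binomial with bounded mean. The last term of $W$ involves sums of independent centred variables, whose absolute moments of any order $l\ge2$ add up to at most
$$C_l\,nb^{k'}t^l\int_{2t}^\infty\lambda^{-l}\,d\lambda\le C_l'.$$
By Rosenthal's inequality, every moment of $W$ is bounded uniformly in $n$.

For $y>1$, the event $M>y$ implies either $o_{(2)}<y^{-2/3}$, or both $o_{(1)}<y^{-1}$ and $D<y^{-1/12}$. Union bounds and (4) give
$$P(M>y)\lesssim y^{-4/3}+y^{-1-k'/12}.$$
Hence $E(M^{25/24})\lesssim1$, and Hölder's inequality gives $E(MW^2)\lesssim1$. With (9), this proves (6).

**Conclusion.** Take $\theta=c(t/n)^{1/2}$ with $c$ small. By (5) and (6), the two mixtures are within $1/4$ in total variation. In case (b) the alternative has a shifted covariate density. Replacing it by $f_0$, while keeping the law of $Y$ given $\mathbf x$, changes the sample law by $O(n^{1/2}\theta)=o(1)$. The mixtures are then within $1/2$, so every estimator errs by at least $\theta/2$ with probability at least $1/4$ under one of them.

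For $\sigma_0>0$, add independent $N(0,\sigma_0^2)$ noise to each response. The variance becomes $\sigma_0^2+\lambda^2$, condition 3 holds and total variation does not increase. Thus the bound of order $(t/n)^{1/2}$ persists.

Finally, take $\omega=0$, design $f_0$ and normal errors of variance $\sigma_0^2+\lambda^2$. Compare the means $m_0(\mathbf x_1)$ and $m_0(\mathbf x_1)+\theta V$. Their Kullback–Leibler divergence is
$$\tfrac12n\theta^2E\{V^2/(\sigma_0^2+\lambda^2)\}\lesssim n\theta^2/\sigma_0.$$
Pinsker's inequality gives a lower bound of order $(\sigma_0/n)^{1/2}$. The larger of the two bounds has order $\rho_n(k'/a')$. $\square$

*Proof of remark 2.* Use the design $f_0$, the surfaces $g_0$ and $g_1=g_0-1/2$, and the means $F_0=m_0(\mathbf x_1)$ and $F_1=F_0+\theta V$. Let $F(\mathbf x)=F_l(\mathbf x)$, where $g_l$ is the vertically nearer surface.

In model $l\in\{0,1\}$, set $Y=F(\mathbf x)$ with probability $1-\pi_0$, where $\pi_0=400\theta^2$. Otherwise draw $Y$ from a normal law chosen to make the overall mean $F_l$ and the overall variance $(X_p-g_l)^2$. This is possible if $(F-F_l)^2/\pi_0\le(X_p-g_l)^2$. That inequality holds because $|F-F_l|\le5\theta$, and $F\ne F_l$ only where $|X_p-g_l|\ge1/4$. The two sample laws are within $n\pi_0$ in total variation. Take $\theta=cn^{-1/2}$ with $c$ small. $\square$

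### A.4. Two lemmas

Below, $\|\cdot\|$ is the $L_2$ norm for the uniform law on $Q$, and $e_n=n^{-d/(2s+2d)}$.

**Lemma 1.** Under conditions 1–4, even without the kurtosis bound, there are estimators and a deterministic sequence $c_n\to0$ such that
$$|\tilde{\mathbf B}-\mathbf B|+\sup_{[-2,2]^d}|\nabla\tilde m-\nabla m|\le c_n,\qquad\sup_{(\mathbf u,\mathbf x_2)\in[-2,2]^p}|\hat f-f|\le e_n\tag{10}$$
with probability tending to 1, uniformly in $P$ and $\sigma_0$.

*Proof.* Take a compactly supported Lipschitz kernel of sufficiently high order and bandwidth $(\log n/n)^{1/(2\nu+p)}$. The usual bias bound and Bernstein's inequality give a uniform error of order $(\log n/n)^{\nu/(2\nu+p)}$ on the stated set. This is $o(e_n)$ because $\nu>pd/(2s)$. Truncation below at $1/L$ does not increase the error there.

Let $(\tilde{\mathbf B},\tilde m)$ minimize the residual sum of squares over a finite set of pairs satisfying condition 1, whose mean functions are $1/n$-dense on $\{|\mathbf x|\le L\}$. The class of mean functions is totally bounded in the supremum norm, and $E(\varepsilon^2)$ is bounded. Finite approximation and Chebyshev's inequality therefore show that the fitted mean is consistent in $L_2(\mathcal X)$, uniformly in $P$.

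It remains to show that closeness in $L_2(\mathcal X)$ uniformly implies closeness in the sense of (10). Suppose not. Since $s>1$, the Arzelà–Ascoli theorem gives limits $(\mathbf B,m)$ and $(\mathbf B',m')$ that differ in that sense but have the same mean function on $\mathcal X$. Differentiating in $\mathbf x_1$ and $\mathbf x_2$ gives $(\mathbf B'-\mathbf B)\nabla m=0$ there. Condition 4 bounds $\int_Q\nabla m\nabla m^{\mathrm T}$ below, and this bound passes to the limit. Thus $\mathbf B'=\mathbf B$, and then $m'=m$ on $[-3,3]^d$, a contradiction. $\square$

Write $\delta=|\mathbf B'-\mathbf B|$ and $\Delta=m-m'$. If $\delta$ is small, $\mathbf z'\in Q$ and $|X_p|\le2$, then $(\mathbf u,\mathbf x_2)\in[-2,2]^p$ and
$$g(\xi)=g(\xi')+O(\delta),\qquad R=\varepsilon+\Delta(\mathbf u')+O(\delta).\tag{11}$$

**Lemma 2.** Assume conditions 1–3. Fix $(\mathbf B',m')$ with $\delta$ sufficiently small. Suppose that $N\le n$ and $\sigma_0+N^{-a/(a+k)}\le t\le1$. For suitable $K$ and $\vartheta$, the function $\check g$ in step 2 satisfies
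$$E\|\check g-g\|^2\lesssim t^2+\delta^2+\|\Delta\|^2.$$

*Proof.* Fix a cube. Let $\bar\Delta^2$ be the average of $\Delta(\mathbf u')^2$ over the points of $Q$ whose $\xi'$ lies in it. Put $\tau_0=C_1(t+\delta+\bar\Delta)$ with $C_1$ large. Consider a dyadic $\tau\in[\tau_0,1]$, and note that $Nb^k\tau\ge\tau/t$.

Let $\gamma_0\in\mathcal G_n$ be within $1/n$ of $g$. By (1), (11) and Chebyshev's inequality, an observation enters the count for $(\gamma_0,\tau)$ with probability at most $Cb^k\tau/K^2$. If $K^2\ge2C/\vartheta$, a binomial tail bound gives
$$P(\gamma_0\text{ is rejected at }\tau)\le\exp(-c\tau/t).\tag{12}$$

Let $D(\gamma)$ be the supremum of $|\gamma-g|$ on the cube. For a large constant $K'$, consider the shell of candidates with $K'\tau<D(\gamma)\le2K'\tau$. On the cube, $\gamma-g$ is within $Cb^a\lesssim t$ of a polynomial of degree less than $a$. Compactness of the unit ball of such polynomials has two consequences. The shell splits into at most $C(K')$ sets of supremum diameter at most $\tau/2$. Also, each candidate in it satisfies $|\gamma-g|\ge K'\tau/4$ on a fraction $c_1$ of the cube, where $c_1$ depends only on $a$ and $k$.

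Choose a representative $\gamma_1$ from one of these sets. On the corresponding fraction of the cube, $|X_p-\gamma_1(\xi')|\le\tau/2$ implies $\sigma(\mathbf x)>2K\tau$, provided that $K'$ is large relative to $K$. For every real $y$, we have $E\{(\varepsilon+y)^4\mid\mathbf x\}\le8L(\sigma^2+y^2)^2$. The Paley–Zygmund inequality therefore gives
$$P(|\varepsilon+y|\ge\sigma/2\mid\mathbf x)\ge9/(128L).$$
Consequently, with probability at least $c_2b^k\tau$, an observation enters the count for every candidate in that set. The constant $c_2$ does not depend on $K$ or $K'$. Choose $\vartheta=c_2/2$, then $K$, then $K'$. Another binomial tail bound gives
$$P(\text{some candidate in the shell is not rejected at }\tau)\le C\exp(-c\tau/t).\tag{13}$$

Let $\hat\tau$ be the largest scale in $[\tau_0,1]$ at which an event in (12) or (13) occurs, and let $\hat\tau=\tau_0$ if there is none. The candidate $\gamma_0$ is not rejected above $\hat\tau$, so neither is the selected candidate. The latter thus belongs to no shell with $\tau>\hat\tau$. Since $D\le2$ for all candidates, it satisfies $D\le2K'\hat\tau$. Finally,
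$$E(\hat\tau^2)\le\tau_0^2+C\sum_{\text{dyadic }\tau\ge t}\tau^2e^{-c\tau/t}\lesssim t^2+\delta^2+\bar\Delta^2.$$
Averaging over the cubes proves the lemma. $\square$

### A.5. Proof of theorem 2

The blocks use at most $n/2$ observations. Condition on a pilot satisfying (10). The projection in step 3 ensures $\delta\le2c_n$ and never increases the error. All $o(1)$ terms below are uniform over the stages and the class.

For large $n$, a net point within $1/n$ of $g$ is admissible in the definition of $\hat g$. Hence $\|\hat g-g\|\le2\|\check g-g\|+1/n$, and the bound of lemma 2 holds for $\hat g$.

Let $\langle\cdot\rangle$ denote the uniform average over the layer supporting $H$. Under this average, $\mathbf z'$ is uniform on $Q$ and is independent of the symmetric variable $X_p-\hat g(\xi')$. For any function $F$,
$$E\{H(\mathbf x)F(\mathbf x)\}=\langle Ff/\hat f\rangle,\qquad f/\hat f=1+O(e_n).$$
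By (1), (11) and lemma 2, after averaging over the block used in step 2,
$$E(H^2R^2)\lesssim(t^2+\delta^2+\|\Delta\|^2)/t.\tag{14}$$

**The link update.** The ratio $t/N$ decreases from stage to stage, so the polynomial spaces are nested and $m'$ belongs to the current one. Given $\hat g$, the mean of $m''$ therefore differs from the projection of $m$ by $O(\delta+e_n\|\Delta\|)$ in norm. The projection error is $O(h^s)$, and $\sum_lP_l^2\lesssim h^{-d}$. With (14), this gives
$$E\|m''-m\|^2\lesssim h^{2s}+\delta^2+e_n^2\|\Delta\|^2+\frac{t^2+\delta^2+\|\Delta\|^2}{Nth^d}.\tag{15}$$

**The index update.** Taylor expansion and (10) give
$$E(R\mid\mathbf x)=\Delta(\mathbf u')+\mathbf x_2^{\mathrm T}(\mathbf B-\mathbf B')\nabla\tilde m(\mathbf u')+o(1)\delta.$$
The centring in (2) gives the exact identities
$$\langle\hat\alpha\,\Delta(\mathbf u')\rangle=0,\qquad\langle\hat\alpha\,\mathbf x_2^{\mathrm T}(\mathbf B-\mathbf B')\nabla\tilde m\rangle=\hat{\mathbf J}\,\mathrm{vec}(\mathbf B-\mathbf B').$$
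Both $\hat\alpha$ and $\hat{\mathbf J}^{-1}$ are bounded. Therefore
$$E|\mathbf B''-\mathbf B|^2\le o(1)\delta^2+Ce_n^2\|\Delta\|^2+C\frac{t^2+\delta^2+\|\Delta\|^2}{Nt}.\tag{16}$$

**The recursion.** Since $t\ge AN^{-s/(s+d)}$, the choice of $h$ implies
$$h^{2s+d}\asymp t/N,\qquad(Nth^d)^{-1}\le1/A,\qquad e_n^2\le h^d.$$
Moreover, $h\to0$ uniformly over the stages, and successive values of $h$ have bounded ratios.

Let $\mu_j$ and $\delta_j^2$ be the mean squared errors of the link and the index after stage $j$. Put $M_j=\mu_j/h_j^{2s}$ and $D_j=\delta_j^2/h_j^{2s+d}$, and normalize the initial errors with the first bandwidth. Inequalities (15) and (16) become
$$M_j\le C+o(1)D_{j-1}+\{C/A+o(1)\}M_{j-1},\qquad D_j\le C+o(1)D_{j-1}+C_2M_{j-1},$$
where the constants do not depend on $A$. Choose $A$ so that the coefficient in braces is at most $1/8$ for large $n$. Then $Z_j=D_j+8C_2M_j$ satisfies
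$$Z_j\le C+Z_{j-1}/4.$$
The initial value is $O(n)$, and there are $\tfrac12\log_2n-O(1)$ stages, so the final value is bounded. At the last stage $N\asymp n$ and $h^{2s+d}\asymp\rho_n^2(r)$. Markov's inequality and lemma 1 prove the first assertion.

If $g$ is known, (14) holds without lemma 2. That lemma was the only use of the kurtosis bound and of $r\ge k/a$. $\square$

### A.6. Proof of theorem 3

Condition on (10). If $R/t$ is normal with mean $D$ and standard deviation $l$, then
$$E\{e^{-R^2/(2t^2)}\}=(1+l^2)^{-1/2}e^{-D^2/(2+2l^2)},$$
$$E\{\psi(R/t)\}=\Psi(D,l):=\frac{\psi\{D/(1+l^2)^{1/2}\}}{1+l^2},\qquad E\{\psi'(R/t)\}=\partial_D\Psi(D,l).$$
We apply these identities given $\mathbf x$, with $l=\sigma(\mathbf x)/t$ and $D=E(R\mid\mathbf x)/t$.

**Part (a).** On a bounded subset of $\mathbb R^d$, the logarithm of the $\epsilon$-covering number of $\mathcal H^s(L)$ is $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, theorem 2.7.1). The net in step 5 thus has log-cardinality $O(\mathcal E)$, where $\mathcal E=(t/\log\log n)^{-d/s}$.

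Each summand in the criterion lies in $[0,1]$ and has mean at most $E(1+l^2)^{-1/2}\lesssim t\log n$. By Bernstein's inequality, the largest deviation of the averaged criterion from its mean is
$$O_P\{(\mathcal Et\log n/n)^{1/2}+\mathcal E/n\}=o_P(t).$$
The expected criterion of a candidate falls short of its value at the truth by
$$E[(1+l^2)^{-1/2}\{1-e^{-D^2/(2+2l^2)}\}].\tag{17}$$
For the nearest net point this is at most $\sup D^2\cdot E(1+l^2)^{-3/2}=o(t)$. It is therefore $o_P(t)$ for the maximizer.

On the true layer $\{\mathbf z\in Q,|X_p-g(\xi)|\le t\}$ we have $l\le L$. Restricting (17) to this layer shows that the uniform average of $\min(D^2,1)$ over it is $o_P(1)$.

Draw two points uniformly from the layer, conditionally independently given a common $\mathbf u$, and mark the second by a circle. With $\delta=|\mathbf B^\dagger-\mathbf B|$,
$$t(D-D^\circ)=(\mathbf x_2-\mathbf x_2^\circ)^{\mathrm T}(\mathbf B-\mathbf B^\dagger)\nabla m(\mathbf u)+o(1)\delta.$$
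This quantity is bounded by $C\delta$ and, by condition 4, has second moment at least $c\delta^2$. Thus the average of $\min\{(D-D^\circ)^2,1\}$ is at least $c'\min(\delta^2/t^2,1)$. That average is at most four times the average of $\min(D^2,1)$. Hence $\delta=o_P(t)$, which proves part (a).

It also follows that, for a deterministic $c_n'\to0$ and with probability tending to 1 uniformly,
$$|\mathbf B^\dagger-\mathbf B|\le c_n't,\qquad\int_{[-1,1]^d}\min(D_0^2,1)\le c_n',\qquad\text{where }D_0=(m-m^\dagger)/t.\tag{18}$$

**Part (b): the mean of $\mathbf U$.** Condition on (18) and on the current $\mathbf B'$, for which $\delta=|\mathbf B'-\mathbf B|\le2c_n't$. Fix $\mathbf z'\in Q$. Let $\mathbf x^*$ be the point with coordinates $(\mathbf z',g(\xi'))$, and put
$$\varpi(\mathbf z')=\frac{f(\mathbf x^*)}{\varsigma(\mathbf x^*)},\qquad\Lambda(\mathbf z')=\frac{\chi(\mathbf z')^{\mathrm T}(\mathbf B-\mathbf B')\nabla m(\mathbf u')}{t},\qquad\Phi(D)=\int_{\mathbb R}\Psi(D,l)\,dl.$$
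The functions $\varpi$ and $\chi$ are Lipschitz, and $\varpi\asymp1$. The function $\Phi$ and its first three derivatives are bounded, with $\Phi(0)=0$ and $\Phi'(0)=2$.

At fixed $\mathbf z'$, change variable from $X_p$ to $\lambda=X_p-g(\xi)$. Its derivative is $1+O(\delta)$ almost everywhere. Also,
$$|\mathbf x-\mathbf x^*|\lesssim|\lambda|+\delta,\qquad D=D_0(\mathbf u')+\Lambda+O(|\lambda|)+o(\delta/t).$$
The functions $\partial_D^j\Psi$ and $l\,\partial_l\partial_D^j\Psi$, for $j\le3$, are $O\{(1+l^2)^{-1}\}$ uniformly in $D$. We may therefore replace $\mathbf x$ by $\mathbf x^*$ in $f$, $\varsigma$ and $\mathbf x_2$, and drop the Jacobian and the $O(|\lambda|)$ term, at a total cost of order
$$\int_{|\lambda|\le C}\frac{|\lambda|+\delta}{1+\lambda^2/t^2}\,d\lambda\lesssim t^2\log n.$$
Extending the integral to the whole line costs $O(t^2)$. Thus
$$\frac1t\int E\{\psi(R/t)\mid\mathbf x\}\binom1{\mathbf x_2}f\,dX_p=\varpi\binom1\chi\{\Phi(D_0)+\Phi'(D_0)\Lambda\}+o(\delta/t)+O(t\log n).$$
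The same formula holds for $\psi'$, with $(\Phi',\Phi'')$ in place of $(\Phi,\Phi')$. Up to errors of these orders, $E(\mathbf U)$ is
$$h^{-d}\sum_{\mathcal C}\iint\varpi\varpi^\circ(\chi-\chi^\circ)\nabla\tilde m(\mathbf u_{\mathcal C})^{\mathrm T}\{\Phi(D_0)+\Phi'(D_0)\Lambda\}\{\Phi'(D_0^\circ)+\Phi''(D_0^\circ)\Lambda^\circ\}\,d\mathbf z\,d\mathbf z^\circ.$$
Both points range over the part of $Q$ with $\mathbf u\in\mathcal C$.

The integral $\iint\varpi\varpi^\circ(\chi-\chi^\circ)\,d\mathbf v\,d\mathbf v^\circ$ vanishes by antisymmetry when $\mathbf u=\mathbf u^\circ$, so it is $O(h)$ within a cube. Since $D_0$ depends only on $\mathbf u$, the term free of $\Lambda$ and $\Lambda^\circ$ is $O(h)$. The term in $\Lambda\Lambda^\circ$ is $o(\delta/t)$. In the two linear terms, (18) allows us to replace $D_0$ and $D_0^\circ$ by zero at a cost of $o(\delta/t)$. Using (10) and symmetrizing, we obtain
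$$t\,\mathrm{vec}\,E(\mathbf U)=\Gamma\,\mathrm{vec}(\mathbf B-\mathbf B')+o(\delta)+O(th+t^2\log n),\tag{19}$$
where
$$\Gamma=2\iiint\varpi\varpi^\circ\,[\mathrm{vec}\{(\chi-\chi^\circ)\nabla m^{\mathrm T}\}]^{\otimes2}\,d\mathbf v\,d\mathbf v^\circ\,d\mathbf u.$$
Here the two points share the same $\mathbf u$, and $\mathbf y^{\otimes2}=\mathbf y\mathbf y^{\mathrm T}$. By condition 4, the eigenvalues of $\Gamma$ lie between two positive constants.

**Part (b): the variance and the iteration.** The normal density is at most $1/\sigma$, so
$$E\{\psi(R/t)^2+\psi'(R/t)^2\mid\mathbf x\}\lesssim\min(1,t/\sigma).$$
Each factor in $\mathbf U$, restricted to one cube, therefore has second moment $O(h^dt\log n)$. Its mean is $O(h^dt)$, by the bounds on $\Psi$. The Hoeffding decomposition for the two independent blocks gives
$$E|\mathbf U-E\mathbf U|^2\lesssim\frac{\log n}{Nt}+\frac{\log^2n}{N^2t^2h^d}\lesssim\frac{\log^2n}{Nt}.\tag{20}$$

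Because $d\le2$, we have $h^2\lesssim1/(Nt)$. Because $2s>d$, we have $t^2\lesssim1/(Nt)$. For a sufficiently small step size $c_0$, (19) and (20) imply
$$E|\mathbf B'+c_0t\mathbf U-\mathbf B|^2\le(1-c)\delta^2+Ct\log^2n/N.$$
Projection does not increase the error. After $\lceil C_0\log n\rceil$ rounds with $C_0$ large, the conditional mean squared error is
$$O(t\log^2n/N)=O\{n^{-(2s+d)/(s+d)}\log^5n\}.$$
These rounds use $o(n)$ observations. Markov's inequality completes the proof. $\square$
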